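# Nearly Optimal Toll Design: A Base-Two Lower Bound for Cost-Independent Bases in the Symmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toriello's toll framework bounds the traveling salesman problem (TSP) from below by confining the dynamic programming cost-to-go to the span of a set of basis vectors. We study bases fixed before the costs are known. For small fixed $\varepsilon>0$ and large $n$, we show that a bound within a factor $1+\varepsilon$ on all symmetric instances with costs one and two requires $2^{(1-O(\varepsilon^{1/3}\log(1/\varepsilon)))n}$ vectors. This holds even if the cost-to-go is restricted at only one city. Since $2^{(1-\Omega(\varepsilon))n}$ vectors suffice for all symmetric metrics, the best base of the exponential is $2-\varepsilon^{\Theta(1)}$. For symmetric costs zero and one, every subexponential ratio requires $2^{n-o(n)}$ vectors. We also show that Toriello's subset-indexed tolls must use subsets with nearly half of the cities as $\varepsilon\to0$, even when the subsets depend on the costs.

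**Keywords:** traveling salesman problem, approximate linear program, basis dimension, parity-check code, lower bound

## 1 Introduction

The *dynamic program* (DP) of Bellman [2] and Held and Karp [11] for the *traveling salesman problem* (TSP) has about $n2^{n-1}$ states. *Approximate linear programming* (ALP) [6, 16] replaces the table of state values by a linear combination of fewer vectors. Toriello [19] applied this method to the TSP and interpreted its solutions as tolls. His framework includes state space relaxations [5], the assignment bound and the Held-Karp bound. A basis of quadratic dimension gives exactly the Held-Karp bound [18, 19], while a basis with one vector per state gives the optimum. We ask how much smaller than the DP a basis can be if its bound must be nearly optimal.

Let $N=\{1,\dots,n\}$, let city $0$ be the depot, and let $z^*(c)$ be the optimal tour cost under costs $c$. In state $(i,U)$ the salesman is at $i$ and has yet to visit $U\subseteq N\setminus i$. The value $z^*(c)$ is the optimum of

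$$
\begin{aligned}
\max\ & y_{0,N}\\
\text{s.t. }& y_{0,N}-y_{i,N\setminus i}\le c_{0i}, && i\in N,\\
& y_{i,U\cup j}-y_{j,U}\le c_{ij}, && i\ne j\in N,\ U\subseteq N\setminus\{i,j\},\\
& y_{i,\varnothing}\le c_{i0}, && i\in N.
\end{aligned}\tag{1}
$$

A *basis* $b$ of dimension $m$ assigns a row $b_{i,U}\in\mathbb R^m$ to each state with $i\in N$. Its bound $z_b(c)$ is the optimum of (1) under the restriction $y_{i,U}=\langle b_{i,U},\lambda\rangle$, $\lambda\in\mathbb R^m$, or $-\infty$ if that problem is infeasible. The basis has *ratio* $\rho$ on a class of instances if $z^*(c)\le\rho z_b(c)$ throughout the class.

As in the examples of [19], a basis does not depend on $c$ unless we say otherwise. Some such condition is needed, since the true cost-to-go is a single vector. The *local dimension* $m_i(b)\le m$ is the rank of the rows $b_{i,U}$, $U\subseteq N\setminus i$.

We also consider the family $P(\mathcal U)$ of [19], in which

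$$
y_{i,U}=\sum_{W\in\mathcal U_i^+,\ W\subseteq U}\lambda_{i,W}+\sum_{W\in\mathcal U_i^-,\ W\subseteq N\setminus(U\cup i)}\mu_{i,W}\tag{2}
$$

for given collections $\mathcal U_i^\pm$ of subsets of $N\setminus i$. The *order* of $P(\mathcal U)$ is the size of the largest set in these collections.

Our contributions are of two kinds.

i) For small fixed $\varepsilon$ and large $n$, ratio $1+\varepsilon$ on symmetric instances with costs in $\{1,2\}$ requires local dimension $2^{(1-O(\varepsilon^{1/3}\log(1/\varepsilon)))n}$ at every city. We assume nothing about the form of the basis or the tractability of its ALP. Thus no base smaller than two suffices for every accuracy.

ii) The same construction shows that additive error $1/2$ on these instances requires local dimension $2^{n-O(\sqrt{n\log n})}$, and it gives a similar bound for very large ratios under costs in $\{0,1\}$. It also bounds the order of $P(\mathcal U)$ when $\mathcal U$ is chosen after seeing the costs.

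The closest earlier lower bounds concern extended formulations. Exact linear formulations of the TSP have size $2^{\Omega(n)}$ [15], and uncapacitated flow-based ones have size $\Omega(2^{n/4}/\sqrt n)$ [7]. Pelleriti and Pokutta [14] prove size $2^{\Omega(n)}$ for linear and semidefinite formulations within a factor $1.0088$ for symmetric costs in $\{1,2\}$. These bounds do not reach base two. They also count inequalities, whereas the dual of the ALP has $\Theta(n^22^n)$ non-negative variables for every basis, and $m$ counts only equations. They therefore do not bound $m$ in general.

Our bound cannot be attributed to running time either. Symmetric instances with costs in $\{1,2\}$ can be solved exactly in randomized time $1.657^n\,\mathrm{poly}(n)$ [3].

Several of our tools are familiar. We use an exclusive-or gadget of the kind found in [9], and sparse random codes in the manner of Gallager [8]. Encoding parity equations in TSP instances is standard [13, 14]. The passage from Fourier coefficients to dimension follows the arguments for linear approximation in [1] and for approximate rank in [17]. The new ingredient is an instance in which almost every city belongs to a large block that carries a single parity. The gadgets then occupy only a small fraction of the cities, which is what gives base two.

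Section 2 constructs the instances, Section 3 proves the bounds, and Section 4 concludes. We write $|w|$ for Hamming weight and $H$ for binary entropy, and use the standard estimates

$$
H(p)\ge4p(1-p),\qquad \binom k{pk}\ge\frac{2^{H(p)k}}{k+1},\qquad \sum_{j\le pk}\binom kj\le2^{H(p)k}\quad(p\le\tfrac12).
$$

Hoeffding's inequality [12] states that a sum of $k$ independent variables, each with range of length one, deviates from its mean by at least $\tau$ in a given direction with probability at most $e^{-2\tau^2/k}$. The letter $K$ denotes an absolute constant.

## 2 A Family of Parity Instances

Let $Q_1$ be a path from $0$ to $i$ that visits exactly $N\setminus U$, and let $Q_2$ be a path from $i$ through exactly $U$ to $0$. Summing the constraints of (1) along these paths gives

$$
y_{0,N}-c(Q_1)\le y_{i,U}\le c(Q_2).\tag{3}
$$

Our instances have two halves that meet at a *checkpoint* city. Each half can cheaply collect a typical set of cities whose block parities form a codeword. A tour must collect complementary sets in its two halves, and we arrange that their parities cannot both be near the code. If the tolls cannot distinguish these sets from their complements at the checkpoint, then (3) limits the total toll to the cost of two cheap halves.

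Each instance is given by an undirected graph $\Gamma$ on $N\cup0$ and a number $\alpha\ge0$. Edges of $\Gamma$ cost $\alpha$. All other pairs, called *jumps*, cost $\alpha+1$. A tour with $\kappa$ jumps costs $\alpha(n+1)+\kappa$.

### 2.1 Encoding a Linear System

Let $A\in\mathbb Z^{r\times a}$ have at most $\Delta$ non-zero entries in each column, where $\Delta\ge2$. Take disjoint sets of cities $S_j,D_j$ for $j=1,\dots,r$. Define the *blocks* $B_j=S_j\cup D_j$ and their union $R$. For $X\subseteq R$, define $\ell(X)\in\mathbb Z^r$ by

$$\ell_j(X)=|X\cap S_j|-|X\cap D_j|.$$

**Definition 1.** A *switch* consists of three paths $u_lo_lv_l$, $l=1,2,3$, and the edges $u_1u_2$, $u_2u_3$, $v_1v_2$, $v_2v_3$. Its two traversals, in either direction, are

$$
\textit{off}:\ u_1o_1v_1v_2o_2u_2u_3o_3v_3,\qquad \textit{on}:\ v_1o_1u_1u_2o_2v_2v_3o_3u_3 .
$$

**Definition 2.** Let $L=a+r$. The graph $\Gamma$ has $2L$ *hubs* in cyclic order. Each hub is a path of at least three cities, running from an *entrance* to an *exit*. The depot is an interior city of hub $0$, and the checkpoint is an interior city of hub $L$. These two cities divide the ring into two *halves*.

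Between the exit of each hub and the entrance of the next lies a *stage*. Each half has one stage for every column and one for every row of $A$.

- The stage of column $k$ has a direct edge from the exit to the entrance. In parallel, it has $\sum_j|A_{jk}|$ switches in series. The exit is joined to the first $u_1$, each $v_3$ to the next $u_1$, and the last $v_3$ to the entrance.
- Of these switches, $|A_{jk}|$ are *assigned* to row $j$. Their cities $v_1$ and $u_3$ are joined to all of $S_j$ if $A_{jk}>0$, and to all of $D_j$ if $A_{jk}<0$.
- In the stage of row $j$, the exit is joined to all of $S_j$ and the entrance to all of $D_j$.

Finally, every city of $S_j$ is joined to every city of $D_j$. Cities outside $R$ are *auxiliary*.

With hubs of three cities there are $6L+18\sum_{j,k}|A_{jk}|$ auxiliary cities. Any larger number is obtained by lengthening a hub.

**Lemma 3.** *If some tour has $\kappa$ jumps, then there is an $x\in\{0,1,2\}^a$ such that $Ax$ and $\ell(R)$ differ in at most $2\Delta\kappa$ coordinates.*

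*Proof.* Mark the endpoints of the tour's jumps. A marked city in $B_j$ *spoils* row $j$. A marked hub city spoils the rows of the at most two adjacent row stages. A marked city in a switch of column $k$ spoils every row $j$ with $A_{jk}\ne0$. At most $2\Delta\kappa$ rows are spoiled.

Consider a switch without marked cities. The $o_l$ have degree two in $\Gamma$, so the tour contains all three paths $u_lo_lv_l$. It joins $u_2$ to exactly one of $u_1,u_3$, and $v_2$ to exactly one of $v_1,v_3$. Equal indices would close a cycle of six cities. Hence the switch is traversed off or on, and the tour leaves it at both ends.

Now suppose no switch of a column stage has a marked city. If one switch is off, the tour uses the unique outside edges at its $u_1$ and $v_3$, so its neighbors in the series are also off. Thus the switches of the stage are all off or all on. Let $x_k$ count the stages of column $k$ whose switches are all unmarked and on.

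Let row $j$ be unspoiled, and let $e$ be the number of tour edges between $S_j$ and $D_j$. The tour contains each unmarked hub as a subpath. Each of the two stages of row $j$ therefore contributes one tour edge at $S_j$ and one at $D_j$. A switch assigned to row $j$ contributes two edges if it is on and none if it is off. Counting degrees,

$$
2|S_j|=e+2+2\sum_{k:A_{jk}>0}A_{jk}x_k,\qquad 2|D_j|=e+2-2\sum_{k:A_{jk}<0}A_{jk}x_k .
$$

Subtracting gives $\ell_j(R)=(Ax)_j$. □

For $X\subseteq R$ and $x\in\{0,1\}^a$, say that row $j$ *fits* if

$$(Ax)_j=\ell_j(X)\quad\text{and}\quad|X\cap S_j|>\sum_{k:A_{jk}>0}A_{jk}x_k.$$

**Lemma 4.** *For either half, there is a path between the depot and the checkpoint that visits exactly $X$ and the auxiliary cities of that half. Its number of jumps is at most the sum of $|B_j|+\sum_k|A_{jk}|+1$ over the rows $j$ that do not fit.*

*Proof.* Follow the hubs in order. In the stage of column $k$, traverse all switches off if $x_k=0$. If $x_k=1$ or there are no switches, take the direct edge. The skipped switches are traversed on in the stages of their assigned rows.

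In the stage of row $j$ we must visit $X\cap B_j$, some number $p$ of switches attached to $S_j$, and some number $q$ attached to $D_j$. If the row does not fit, any order of these items respects the stated bound.

If the row fits, then $|X\cap S_j|-p=|X\cap D_j|-q=e$ for some $e\ge1$. Visit $p+1$ cities of $X\cap S_j$ separated by the $p$ switches. Then alternate between $D_j$ and $S_j$ for $e-1$ pairs. Finish with $q+1$ cities of $X\cap D_j$ separated by the $q$ switches. This uses no jump. □

### 2.2 Parities and the Cost-to-Go

**Definition 5.** Let $2\le\Delta\le t$ and $h\ge8t$ be integers. Let $G\in\{0,1\}^{r\times g}$, with $0\le g\le r$, have at most $\Delta$ ones in each row and column, and let $s\in\{0,1\}^r$. The *parity instance* is the instance above with

$$
A=[\,G,\ \underbrace{2I,\dots,2I}_{t},\ \underbrace{-2I,\dots,-2I}_{t}\,],\qquad |D_j|=h,\qquad|S_j|=h+s_j .
$$

Here $L\le3tr$ and $\sum_{j,k}|A_{jk}|\le5tr$, so $108tr$ auxiliary cities suffice. The instance therefore exists for every $n\ge r(2h+110t)$.

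Let $\mathcal C\subseteq\mathbb F_2^r$ be the column space of $G$, and let $d$ be the Hamming distance from $s$ to $\mathcal C$. Since $\ell(R)=s$ and $Ax\bmod2\in\mathcal C$, Lemma 3 gives

$$
z^*(c)\ge\alpha(n+1)+\lceil d/(2\Delta)\rceil.\tag{4}
$$

We give functions on $2^R$ the inner product of the uniform probability measure. The characters $\chi_T(X)=(-1)^{|T\cap X|}$ form an orthonormal basis, and we write $\hat f(T)=\langle f,\chi_T\rangle$. Define

$$
T(w)=\bigcup_{j:w_j=1}B_j,\qquad \mathcal T=\{T(w):w\in\mathcal C^\perp,\ w\cdot s=1\},\qquad\theta=36rh\,e^{-2t^2/(3h)},
$$

where $w\cdot s$ is taken modulo two. Let $i$ be the checkpoint, and let $U_0$ be the set of auxiliary cities of the second half other than $i$ and $0$.

**Proposition 6.** *Let $y$ be feasible for (1) on a parity instance, with $y_{0,N}\ge0$. Set $f(X)=y_{i,\,U_0\cup(R\setminus X)}$ for $X\subseteq R$. Then $|f|\le(\alpha+1)(n+1)$, and*

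$$
y_{0,N}\le\alpha(n+1)+\theta+2\sum_{T\in\mathcal T}\hat f(T).\tag{5}
$$

*Proof.* The bound on $|f|$ follows from (3), applied to arbitrary paths.

Draw $X$ uniformly among the subsets of $R$ with $\ell(X)\bmod2\in\mathcal C$. Given its parity, $X\cap B_j$ is a uniform subset of $B_j$ with that parity. Hence each city of $R$ lies in $X$ with probability $1/2$. Moreover, any event concerning one block is at most twice as likely as it is for a uniform subset.

Call row $j$ *typical* if $|\ell_j(X)|\le t$ and $|X\cap S_j|>3t$. For a uniform subset, $\ell_j$ has mean $s_j/2$, and $|X\cap S_j|$ has mean at least $4t$. By Hoeffding's inequality, our row $j$ is atypical with probability at most

$$
2\left(2e^{-2t^2/(2h+1)}+e^{-2t^2/(h+1)}\right)\le6e^{-2t^2/(3h)}.
$$

Choose $x'\in\{0,1\}^g$ with $Gx'\equiv\ell(X)\pmod 2$. For a typical row, $\ell_j(X)-(Gx')_j$ is an even integer of absolute value at most $2t$. Using the columns of $\pm2I$, extend $x'$ to $x\in\{0,1\}^a$ with $(Ax)_j=\ell_j(X)$ in all typical rows. The positive entries of a row of $A$ sum to at most $3t$, so every typical row fits.

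Lemma 4 gives paths $Q_1$ and $Q_2$ in the two halves, both collecting $X$. An atypical row causes at most $2h+5t+2\le3h$ jumps in each path. The expected total number of jumps is thus at most $\theta$. The expected total number of steps is $n+1$, because $2\,\mathbb E|X|=|R|$.

By (3), we have $y_{0,N}-c(Q_1)\le f(X)$ and $f(R\setminus X)\le c(Q_2)$. Adding and taking expectations,

$$
y_{0,N}\le\alpha(n+1)+\theta+\mathbb E\,[f(X)-f(R\setminus X)].
$$

The density of $X$ with respect to the uniform measure is $\sum_{w\in\mathcal C^\perp}\chi_{T(w)}$. Since $|T(w)|\equiv w\cdot s\pmod2$, the density of $R\setminus X$ is $\sum_{w\in\mathcal C^\perp}(-1)^{w\cdot s}\chi_{T(w)}$. Their difference is $2\sum_{T\in\mathcal T}\chi_T$, which proves (5). □

## 3 Lower Bounds for Arbitrary Bases

A cost-independent basis cannot anticipate which cities form the sets in $\mathcal T$. The next lemma makes this quantitative.

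**Lemma 7.** *Fix a basis $b$, a city $i\in N$ and a parity instance with $\mathcal T\neq\varnothing$. Let $M=\min_{T\in\mathcal T}\binom{|R|}{|T|}$. The cities of the instance can be labeled so that*

$$
z_b(c)\le\alpha(n+1)+\theta+2^{r+1}(\alpha+1)(n+1)\sqrt{m_i(b)/M}.\tag{6}
$$

*Proof.* Fix the labels of the auxiliary cities, with $i$ as the checkpoint, and permute the labels of $R$ uniformly at random. The functions $X\mapsto\langle b_{i,U_0\cup(R\setminus X)},\lambda\rangle$ form a space $V$ of dimension at most $m_i(b)$. This space does not depend on the permutation.

Let $\Pi$ be the orthogonal projection onto $V$. Taking its trace gives

$$\sum_{T\subseteq R}\|\Pi\chi_T\|^2=\dim V.$$

Each $T\in\mathcal T$ is a uniform subset of $R$ of its size, so $\mathbb E\|\Pi\chi_T\|\le\sqrt{m_i(b)/M}$. Since $|\mathcal T|\le2^r$, some permutation satisfies

$$\sum_{T\in\mathcal T}\|\Pi\chi_T\|\le2^r\sqrt{m_i(b)/M}.$$

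Fix this permutation. If $z_b(c)<0$, there is nothing to prove. Otherwise, apply Proposition 6 to an optimal ALP solution. Its function $f$ lies in $V$, so

$$\hat f(T)=\langle f,\Pi\chi_T\rangle\le(\alpha+1)(n+1)\|\Pi\chi_T\|.$$

Substituting into (5) gives (6). □

### 3.1 Constant Relative Error

We now state the main result.

**Theorem 8.** *Let $\varepsilon>0$ be sufficiently small, and let $n$ be sufficiently large in terms of $\varepsilon$. If a cost-independent basis $b$ has ratio $1+\varepsilon$ on all symmetric instances with costs in $\{1,2\}$, then*

$$
m_i(b)\ge2^{\left(1-K\varepsilon^{1/3}\ln(1/\varepsilon)\right)n}\qquad\text{for every }i\in N.
$$

In particular, a small local dimension at one city causes a constant-factor loss even if the values at all other cities are unrestricted.

To apply Lemma 7, we need $d$ to be linear in $r$, and every set in $\mathcal T$ to contain close to half of $R$. We first construct a code with these properties.

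**Lemma 9.** *Let $0<\beta\le1/4$. Define $\eta\in(0,1/2)$ by $H(\eta)=\beta^2/3$, and set $\Delta=\lceil20\ln(1/\eta)\rceil$. For all sufficiently large $r$, there are $G$ and $s$ as in Definition 5 such that*

*i) the distance from $s$ to $\mathcal C$ exceeds $\eta r$;*

*ii) every $w\in\mathcal C^\perp$ with $w\cdot s=1$ satisfies $\big||w|/r-1/2\big|<\beta$.*

*Proof.* Note that $\eta\le\beta^2/6<0.011$. Let $\gamma=10\ln(1/\eta)$ and $g=\lfloor(1-\beta^2)r\rfloor$, so that $g\ge0.9r$ for large $r$. Set each entry of $G$ to one independently with probability $\gamma/r$.

Call a vector $w$ of relative weight $\omega=|w|/r$ *unwanted* if $\omega\ge\eta$ and $|\omega-1/2|\ge\beta$. For large $r$,

$$
\Pr[w\in\mathcal C^\perp]=\left(\frac{1+(1-2\gamma/r)^{|w|}}2\right)^g\le\left(\frac{1+e^{-2\gamma\omega}}2\right)^g .
$$

First suppose $\eta\le\omega\le0.1$. For $u\ge0$ we have $(1+e^{-2u})/2\le e^{-\min\{u,1\}/2}$, by monotonicity and $\cosh u\le e^{u^2/2}$. The expected number of vectors of weight $\omega r$ in $\mathcal C^\perp$ is therefore at most

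$$
\exp\big(r\,[\,\omega\ln(e/\omega)-0.45\min\{\gamma\omega,1\}\,]\big).
$$

If $\gamma\omega\ge1$, the bracket is at most $0.34-0.45$. Otherwise, it is at most $\omega(1-3.5\ln(1/\eta))$. In both cases it is at most $-\eta$.

Next suppose $\omega>0.1$, so that $e^{-2\gamma\omega}\le\eta^2$. By Hoeffding's inequality, there are at most $2^{r+1}e^{-2\beta^2r}$ unwanted vectors. The expected number in $\mathcal C^\perp$ with $\omega>0.1$ is at most

$$
2^{r+1-g}e^{-2\beta^2r+\eta^2r}\le4e^{-\beta^2r}\le4e^{-\eta r}.
$$

Altogether, $\mathcal C^\perp$ contains an unwanted vector with probability at most $(r+4)e^{-\eta r}$.

The number $Y$ of ones in a given row or column satisfies $\mathbb E\,2^Y\le e^\gamma$. Hence $\Pr[Y>\Delta]\le(e/4)^\gamma\le\eta^3$. Harris's inequality [10] states that decreasing events of independent bits hold simultaneously with probability at least the product of their probabilities. Thus all rows and columns have at most $\Delta$ ones with probability at least

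$$(1-\eta^3)^{2r}\ge e^{-4\eta^3r}.$$

For large $r$ this exceeds $(r+4)e^{-\eta r}$. We may therefore fix a matrix $G$ that meets the row and column bounds and has no unwanted vector in $\mathcal C^\perp$.

Let $Z=\{w\in\mathcal C^\perp:|w|<\eta r\}$. A sum of two members of $Z$ has weight below $2\eta r\le(1/2-\beta)r$ and is not unwanted, so it belongs to $Z$. Thus $Z$ is a subspace. Its size is at most $2^{\beta^2r/3}$, which gives $|Z^\perp|\ge2^{(1-\beta^2/3)r}$.

At most $2^{g+\beta^2r/3}\le2^{(1-2\beta^2/3)r}$ vectors lie within distance $\eta r$ of $\mathcal C$. Hence some $s\in Z^\perp$ satisfies i). Any $w\in\mathcal C^\perp$ with $w\cdot s=1$ lies outside $Z$ and is not unwanted, which proves ii). □

*Proof of Theorem 8.* Let $\beta^2=K_0\,\varepsilon^{1/3}\ln(1/\varepsilon)$, where $K_0$ is an absolute constant chosen below, and let $\Lambda=\ln(1/\beta)$. The parameters of Lemma 9 satisfy $\eta=\Theta(\beta^2/\Lambda)$ and $\Delta=\Theta(\Lambda)$. Set

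$$
h=\lceil\Lambda\beta^{-4}\rceil,\qquad t=\lceil3\sqrt{h\ln h}\,\rceil,\qquad r=\Big\lfloor\frac n{2h+110t}\Big\rfloor .
$$

Then $t/h=O(\beta^2)$. For small $\beta$ and large $n$, we have $\Delta\le t\le h/8$ and $r\ge n/(3h)$. Take the parity instance given by Lemma 9, with $\alpha=1$.

For small $\beta$ we have $\theta\le36rh^{-5}\le\eta r/(8\Delta)$. By (4), for large $n$,

$$
z^*(c)-(n+2+\theta)\ge\frac{\eta r}{4\Delta}\ge\frac{\eta n}{12\Delta h}>3\varepsilon n.\tag{7}
$$

For the last inequality, observe that $\Lambda\le\ln(1/\varepsilon)$ and $\eta/(\Delta h)=\Omega(\beta^6/\Lambda^3)=\Omega(K_0^3\varepsilon)$. The implied constants do not depend on $K_0$, so a large $K_0$ suffices.

Ratio $1+\varepsilon$ implies $z^*(c)-z_b(c)\le\varepsilon z^*(c)\le3\varepsilon n$ under every labeling. By (7), the last term of (6) must exceed one. Therefore

$$
m_i(b)>\frac{M}{4^{r+2}(n+1)^2}.
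$$

Every block has $2h$ or $2h+1$ cities. By Lemma 9, each $T\in\mathcal T$ has $|T|/|R|$ within $\beta+1/(2h)\le2\beta$ of $1/2$. The entropy estimates give

$$M\ge2^{(1-16\beta^2)|R|}/(n+1).$$

Finally, $|R|\ge2hr\ge(1-O(\beta^2))n$ and $r\le\beta^4n$. For large $n$ we obtain $m_i(b)\ge2^{(1-O(\beta^2))n}$. □

**Example 10.** Take a state space relaxation [5] with a cost-independent map $\phi$ on subsets, and add linear penalties:

$$y_{i,U}=\lambda_{i,\phi(U)}+\sum_{j\in U}\pi_{i,j}.$$

Its local dimension is at most $n$ plus the number of values of $\phi$. To attain the ratio in Theorem 8, $\phi$ must retain $(1-O(\varepsilon^{1/3}\log(1/\varepsilon)))n$ bits about $U$.

**Remark 11.** Theorem 8 also holds for Euclidean instances in $\mathbb R^{n+1}$, with $\varepsilon^{1/5}$ in place of $\varepsilon^{1/3}$. The graph $\Gamma$ has maximum degree at most $3h$. If $J$ is its adjacency matrix, then $I+J/(3h)$ is the Gram matrix of a set of unit vectors. Their distances are $\sqrt{2-2/(3h)}$ on edges and $\sqrt2$ on jumps.

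After scaling, these distances form a parity instance with $\alpha\le6h$. The additive gap is unchanged, and the relative gap is $\Omega(\eta/(\Delta h^2))=\Omega(\beta^{10}/\Lambda^4)$. The same proof applies with $\beta^2=K_0\varepsilon^{1/5}\ln(1/\varepsilon)$.

A loss polynomial in $\varepsilon$ in the exponent is unavoidable. The following construction omits a group of cities, a device known from exponential-time approximation schemes [4].

**Proposition 12.** *Let $\varepsilon>0$ and $q=\lceil2+2/\varepsilon\rceil$. Some cost-independent $P(\mathcal U)$ with at most $qn\,2^{n-\lfloor n/q\rfloor}$ basis vectors has ratio $1+\varepsilon$ on all symmetric metric instances.*

*Proof.* Partition $N$ into groups $N_1,\dots,N_q$, each of size at least $\lfloor n/q\rfloor$. Let $\mathcal U_i^+$ contain the subsets of $N\setminus i$ that miss some group, and let $\mathcal U_i^-=\varnothing$. By Möbius inversion, (2) represents every function of $i$ and $U\setminus N_k$, for each $k$.

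Choose $k$ so that the arcs of an optimal tour with heads in $N_k$ cost at most $z^*(c)/q$. Let $y_{i,U}$ be the length of a shortest walk from $i$ to $0$ that visits $U\setminus N_k$, and define $y_{0,N}$ likewise. This solution satisfies (1).

Add two undirected copies of the chosen arcs to the closed walk defining $y_{0,N}$. The result is a connected Eulerian multigraph on all cities. Shortcutting gives $z^*(c)\le y_{0,N}+2z^*(c)/q$, and hence $z^*(c)\le(1+\varepsilon)y_{0,N}$. □

### 3.2 Other Guarantees and Cost-Dependent Tolls

With only two blocks, the loss in the exponent is much smaller.

**Theorem 13.** *Let $n\ge K$ and $1\le\rho\le e^{n/K}$. If a cost-independent basis $b$ has ratio $\rho$ on all symmetric instances with costs in $\{0,1\}$, then*

$$
m_i(b)\ge2^{\,n-K\sqrt{n\ln(n\rho)}}\qquad\text{for every }i\in N.
$$

*The same bound, with $\rho=2$, holds if instead $z_b(c)\ge z^*(c)-1/2$ on all symmetric instances with costs in $\{1,2\}$.*

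*Proof.* Take $r=\Delta=2$, $G=(0,1)^{\mathsf T}$ and $s=(1,0)^{\mathsf T}$. Then $d=1$ and $\mathcal T=\{B_1\}$. Set

$$t=\lceil2\sqrt{n\ln(n\rho)}\,\rceil,\qquad h=\lfloor n/4\rfloor-55t.$$

For large $K$, we have $h\ge8t$ and $\theta\le18n(n\rho)^{-10}\le1/(2\rho)$.

Let $\alpha=0$ under the first hypothesis and $\alpha=1$ under the second. In either case, (4) implies $z_b(c)\ge\alpha(n+1)+1/\rho$ under every labeling. Lemma 7 then gives

$$
m_i(b)\ge\frac{1}{(32\rho(n+1))^2}\binom{4h+1}{2h+1}\ge2^{n-O(t)}.\qquad\square
$$

Proposition 6 concerns a single instance, so it also constrains tolls designed for that instance.

**Corollary 14.** *Allow $\mathcal U$ to depend on the costs.*

*i) For sufficiently small $\varepsilon>0$ and $n$ sufficiently large in terms of $\varepsilon$, there is a symmetric instance with costs in $\{1,2\}$ on which $P(\mathcal U)$ has ratio $1+\varepsilon$ only if its order is at least $\big(1/2-K\varepsilon^{1/6}\sqrt{\ln(1/\varepsilon)}\big)n$.*

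*ii) For sufficiently large $n$, there is such an instance on which $P(\mathcal U)$ has additive error at most $1/2$ only if its order is at least $n-K\sqrt{n\ln n}$.*

*Proof.* The term of (2) indexed by $W$ depends only on $U\cap W$. If the order is smaller than $|T|$ for every $T\in\mathcal T$, all Fourier coefficients in (5) vanish. With $\alpha=1$, the bound is then at most $n+1+\theta$.

For i), take the instance of Theorem 8. Each $T\in\mathcal T$ has size at least $(1/2-2\beta)|R|\ge(1/2-O(\beta))n$, and (7) gives the claim.

For ii), take $r=1$, $g=0$, $s=1$ and $\Delta=2$. Set $t=\lceil2\sqrt{n\ln n}\,\rceil$ and $h=\lfloor n/2\rfloor-55t$. Then $\mathcal T=\{R\}$ and $|R|=n-O(t)$. For large $n$ we have $\theta<1/2$, while (4) gives $z^*(c)\ge n+2$. □

Table 1 collects the lower bounds.

| Symmetric costs | Guarantee | Local dimension of a cost-independent basis | Order of a cost-dependent $P(\mathcal U)$ |
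|---|---|---|---|
| $\{1,2\}$ | ratio $1+\varepsilon$ | $2^{(1-O(\varepsilon^{1/3}\log(1/\varepsilon)))n}$ | $(1/2-O(\varepsilon^{1/6}\sqrt{\log(1/\varepsilon)}))n$ |
| $\{1,2\}$ | additive error $1/2$ | $2^{n-O(\sqrt{n\log n})}$ | $n-O(\sqrt{n\log n})$ |
| $\{0,1\}$ | ratio $2^{o(n)}$ | $2^{n-o(n)}$ | |

Table 1: Lower bounds for small fixed $\varepsilon$ and large $n$.

## 4 Conclusions

For symmetric metric instances, the smallest cost-independent basis with ratio $1+\varepsilon$ has dimension $(2-\varepsilon^{\Theta(1)})^n$ when $\varepsilon$ is small and $n$ is large. As the required accuracy increases, its growth rate approaches that of the full DP.

Two questions remain. The first is the exact power of $\varepsilon$. The fraction of the exponent that can be saved lies between $\Omega(\varepsilon)$ and $O(\varepsilon^{1/3}\log(1/\varepsilon))$, and we do not know whether either end is tight.

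The second concerns bases computed from the costs. Corollary 14 shows that subset-indexed tolls still need very large sets, but it does not determine how many such sets are needed. An answer would show how much can be gained by generating the sets of $P(\mathcal U)$ while solving the ALP.
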